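# A short proof of the limit theorems for trimmed and winsorised estimators of extreme Wang distortion risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Methni and Stupfler (2018) proved that trimmed and winsorised estimators of extreme Wang distortion risk measures are consistent and jointly asymptotically normal. Their theorem concerns independent heavy-tailed data and intermediate levels, and holds under second-order, integrability, bias and trimming conditions. Its proof rests on a weighted Brownian approximation of the tail quantile process. We prove the theorem under the same or weaker conditions without any such approximation. Once the order statistics are written in terms of sums of exponential variables, the strong law of large numbers gives consistency, and one elementary inequality reduces asymptotic normality to Lyapunov's theorem. The companion theorems on corrected and extrapolated estimators, which need further assumptions on a tail index estimator and on the extrapolation, follow in a few lines each.

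**AMS Subject Classifications:** 60F05, 62G20, 62G30, 62G32.

**Keywords:** asymptotic normality, exponential partial sums, heavy-tailed distribution, L-statistic, trimming, Wang distortion risk measure.

## 1 Introduction

Many measures of the risk carried by a heavy-tailed loss are averages of its high quantiles. The Value-at-Risk, the Tail-Value-at-Risk and the Conditional Tail Moments are all of this type, and the distortion risk measures (DRMs) of Wang (1996) treat them together. Their natural estimators are weighted sums of top order statistics. The weights may be quite irregular, and the largest observations may have no finite mean, so the asymptotic analysis of these estimators requires some care.

Extreme versions of Wang DRMs and their plug-in estimators were introduced by El Methni and Stupfler (2017). El Methni and Stupfler (2018) then studied a wider class, containing trimmed and winsorised estimators, and their main result, Theorem 1, gives its consistency and asymptotic normality. We know of no proof of that theorem besides the original one, which relies on the weighted Brownian approximation of the tail quantile process of Drees (1998). That proof goes through four lemmas. It treats the sample maximum by a separate comparison argument, which uses the law of the iterated logarithm and the Hölder continuity of Brownian paths. For the Gaussian limit, it refers to an adaptation of a lemma of the 2017 paper.

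The present paper gives a direct proof under the original hypotheses, some of which are relaxed along the way. The only result of extreme value theory that we need is the standard deterministic inequality for second-order regular variation, which the original proof also uses. The probabilistic tools are the exponential representation of order statistics, the strong law of large numbers and Lyapunov's central limit theorem. No convergence of processes is involved and the sample maximum needs no special treatment. Trimming, rounding of ranks and linearisation are all controlled by a single estimate.

The ingredients have a long history. The exponential representation is classical (Rényi, 1953; Breiman, 1968). Chernoff et al. (1967) approximated L-statistics by weighted sums of independent exponential variables, and LePage et al. (1981) combined exponential partial sums with the strong law to obtain stable limits. Linear bounds on uniform order statistics serve as a domination device in the strong laws of Wellner (1977). Among earlier results on top order statistics, Csörgő and Mason (1986) treat unweighted sums, and Gardes and Girard (2008) apply Rényi's representation to smoothly weighted sums in a Weibull-tail model. From El Methni and Stupfler (2018) we borrow the use of the exponent $1/2+\varepsilon$ to bound a trimming error (their Lemma 3), as well as the factorisation in the proof of Theorem 3. Our contribution is to arrange these ideas into a short argument that covers arbitrary distortion functions and the whole class of trimming schemes.

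Section 2 sets out the framework. Section 3 explains the idea of the proof and states the results, and Section 4 comments on the method. Appendix A contains two preliminary lemmas and Appendix B the proofs of the theorems.

## 2 Extreme Wang DRMs

Let $X$ be a positive random variable with quantile function $q$, and write $U(y)=q(1-1/y)$ for $y>1$. A *distortion function* is a nondecreasing, right-continuous map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Thus $dg$ is a probability measure on $(0,1]$, and all integrals below are taken over this interval. For $a>0$ and $\beta\in(0,1)$, the extreme Wang DRM of $X^a$ at level $\beta$ is

$$R_{g,\beta}(X^a)=\int [q(1-(1-\beta)s)]^a\,dg(s).$$

The tail of $X$ is described by the usual second-order condition.

**Condition $\mathcal C_2(\gamma,\rho,A)$.** Here $\gamma>0$, $\rho\le 0$, and $A$ is a Borel function of constant sign tending to $0$ at infinity, such that

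$$\forall x>0,\qquad \lim_{y\to\infty}\frac1{A(y)}\left(\frac{U(yx)}{U(y)}-x^\gamma\right)=x^\gamma\,\frac{x^\rho-1}{\rho}.$$

For $\rho=0$, the fraction $(x^\rho-1)/\rho$ stands for $\log x$.

## 3 Extreme Wang DRM estimation

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of $X$. For $0<\beta<t\le1$, denote by $\mathcal F(\beta,t)$ the set of nonincreasing functions $\psi:[0,1]\to[0,1]$ with $\psi(0)=t$, $\psi(1)=\beta$ and

$$\forall s\in[0,1],\qquad 0\le 1-(1-\beta)s-\psi(s)\le 1-t. \tag{1}$$

For $\psi_n\in\mathcal F(\beta_n,t_n)$, the estimator of El Methni and Stupfler (2018) is

$$\widehat R_{g,\beta_n}(X^a;\psi_n)=\int X^a_{\lceil n\psi_n(s)\rceil,n}\,dg(s).$$

Trimming corresponds to $\psi_n(s)=t_n-(t_n-\beta_n)s$ and winsorising to $\psi_n(s)=\min(t_n,1-(1-\beta_n)s)$. The plain plug-in estimator corresponds to $t_n=1$. We set

$$k=n(1-\beta_n),\qquad r=n(1-t_n),$$

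which need not be integers, and work under the following condition.

**Condition $\mathcal H$.** For all $n$, $0<\beta_n<t_n\le1$ and $\psi_n\in\mathcal F(\beta_n,t_n)$. Moreover $k\to\infty$, $k/n\to0$ and $r/k\to0$.

### 3.1 Heavy tails, top order statistics and infinite moments

A direct moment calculation cannot prove the results below. For example, $g(s)=s^3$, $a=1$ and $\gamma=2$ satisfy the integrability condition for asymptotic normality, yet the plug-in estimator then has infinite mean.

The obstruction is easy to isolate. In the Pareto case, the order statistics are, up to a common factor, negative powers of the partial sums $S_j$ of a sequence of standard exponential variables. Infinite moments arise because $S_j/j$ can be close to $0$. By the strong law, however, $S_j/j$ stays above a positive random constant $c$ for all $j$ simultaneously. On $[c,\infty)$, a negative power is bounded and has bounded derivatives.

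We therefore bound the remainder, path by path, by a function of $c$ times a quantity whose expectation is elementary. The first factor does not depend on $n$, so its integrability is irrelevant.

### 3.2 First step: trimmed and winsorised estimators

The main result is the following.

**Theorem 1.** *Suppose that conditions $\mathcal C_2(\gamma,\rho,A)$ and $\mathcal H$ hold.*

*(i) Let $g$ be a distortion function and $a>0$. If $\int s^{-a\gamma-\eta}\,dg(s)<\infty$ for some $\eta>0$, then*

$$\frac{\widehat R_{g,\beta_n}(X^a;\psi_n)}{R_{g,\beta_n}(X^a)}\xrightarrow{\mathbb P}1.$$

*(ii) Let $g_1,\dots,g_d$ be distortion functions and $a_1,\dots,a_d>0$. Suppose that $\sqrt k\,A(n/k)=\mathrm O(1)$ and that, for some $\eta>0$ and $\varepsilon\in(0,\min(1/2,\eta))$,*

$$\int s^{-a_j\gamma-1/2-\eta}\,dg_j(s)<\infty\quad(1\le j\le d)\qquad\text{and}\qquad \sqrt r\,(r/k)^\varepsilon\to0.$$

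*Then*

$$\sqrt k\left(\frac{\widehat R_{g_j,\beta_n}(X^{a_j};\psi_n)}{R_{g_j,\beta_n}(X^{a_j})}-1\right)_{1\le j\le d}\xrightarrow{d}\mathcal N(0,V),$$

*where*

$$V_{i,j}=a_ia_j\gamma^2\,\frac{\iint\min(s,t)\,s^{-a_i\gamma-1}t^{-a_j\gamma-1}\,dg_i(s)\,dg_j(t)}{\int s^{-a_i\gamma}\,dg_i(s)\int t^{-a_j\gamma}\,dg_j(t)}.$$

This contains Theorem 1 of El Methni and Stupfler (2018). They assume in addition that $\sqrt k\,A(n/k)$ is bounded in (i) and convergent in (ii).

### 3.3 Second step: corrected estimators

Given an estimator $\widehat\gamma_n$ of $\gamma$, the same authors compensate for the effect of trimming by using

$$\widetilde R_{g,\beta_n}(X^a;\psi_n)=\widehat R_{g,\beta_n}(X^a;\psi_n)\,\frac{\int[(1-\beta_n)s]^{-a\widehat\gamma_n}\,dg(s)}{\int[1-\psi_n(s)]^{-a\widehat\gamma_n}\,dg(s)}.$$

Under the assumptions below, both integrals are finite with probability tending to 1. The estimator may be defined arbitrarily when they are not.

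**Theorem 2.** *Let $\widehat\gamma_n\xrightarrow{\mathbb P}\gamma$.*

*(i) Under the assumptions of Theorem 1(i), $\widetilde R_{g,\beta_n}(X^a;\psi_n)/\widehat R_{g,\beta_n}(X^a;\psi_n)\xrightarrow{\mathbb P}1$.*

*(ii) Under the assumptions of Theorem 1(ii), for each $j$,*

$$\sqrt k\left(\frac{\widetilde R_{g_j,\beta_n}(X^{a_j};\psi_n)}{\widehat R_{g_j,\beta_n}(X^{a_j};\psi_n)}-1\right)\xrightarrow{\mathbb P}0.$$

*In each case, the corresponding conclusion of Theorem 1 therefore holds for $\widetilde R$.*

The original version of (ii) requires $\sqrt k(\widehat\gamma_n-\gamma)=\mathrm O_{\mathbb P}(1)$. Here consistency is enough.

### 3.4 Final step: extrapolation to extreme levels

For a level $\delta_n\in(0,1)$, put $D_n=(1-\beta_n)/(1-\delta_n)$. Extrapolation in the manner of Weissman (1978) gives the estimator

$$\widetilde R^W_{g,\delta_n}(X^a;\psi_n)=D_n^{a\widehat\gamma_n}\,\widetilde R_{g,\beta_n}(X^a;\psi_n).$$

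The last statement contains Theorem 3 of El Methni and Stupfler (2018).

**Theorem 3.** *Suppose that the assumptions of Theorem 1(ii) hold with $\rho<0$. If $D_n\to\infty$, $(\log D_n)/\sqrt k\to0$ and $\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow{d}\xi$, then*

$$\frac{\sqrt k}{\log D_n}\left(\frac{\widetilde R^W_{g_j,\delta_n}(X^{a_j};\psi_n)}{R_{g_j,\delta_n}(X^{a_j})}-1\right)_{1\le j\le d}\xrightarrow{d}(a_j\xi)_{1\le j\le d}.$$

## 4 Discussion

The Brownian approximation controls the tail quantile process uniformly, whereas Theorem 1 only involves integrals of this process against fixed measures. For such integrals it suffices to bound an expectation at each point $s$ and then integrate. This is why the approximation can be dispensed with, and why no smoothness of $g$ is needed.

The argument also gives each hypothesis of Theorem 1(ii) a clear role. The bias condition allows the Pareto case to stand in for the general one. The integrability and trimming conditions together make the single bound (8) tend to zero. The method does rely on the exponential representation, and we make no claim about dependent data.

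## References

Breiman, L., 1968. Probability. Addison-Wesley, Reading.

Chernoff, H., Gastwirth, J.L., Johns, M.V., 1967. Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. Annals of Mathematical Statistics 38 (1), 52–72.

Csörgő, S., Mason, D.M., 1986. The asymptotic distribution of sums of extreme values from a regularly varying distribution. Annals of Probability 14 (3), 974–983.

de Haan, L., Ferreira, A., 2006. Extreme value theory: an introduction. Springer, New York.

Drees, H., 1998. On smooth statistical tail functionals. Scandinavian Journal of Statistics 25 (1), 187–210.

El Methni, J., Stupfler, G., 2017. Extreme versions of Wang risk measures and their estimation for heavy-tailed distributions. Statistica Sinica 27 (2), 907–930.

El Methni, J., Stupfler, G., 2018. Improved estimators of extreme Wang distortion risk measures for very heavy-tailed distributions. Econometrics and Statistics 6, 129–148.

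Gardes, L., Girard, S., 2008. Estimation of the Weibull tail-coefficient with linear combination of upper order statistics. Journal of Statistical Planning and Inference 138, 1416–1427.

LePage, R., Woodroofe, M., Zinn, J., 1981. Convergence to a stable distribution via order statistics. Annals of Probability 9 (4), 624–632.

Rényi, A., 1953. On the theory of order statistics. Acta Mathematica Academiae Scientiarum Hungaricae 4, 191–231.

Wang, S., 1996. Premium calculation by transforming the layer premium density. ASTIN Bulletin 26 (1), 71–92.

Weissman, I., 1978. Estimation of parameters and large quantiles based on the $k$ largest observations. Journal of the American Statistical Association 73 (364), 812–815.

Wellner, J.A., 1977. A Glivenko–Cantelli theorem and strong laws of large numbers for functions of order statistics. Annals of Statistics 5 (3), 473–480.

## Appendix A: Preliminary results and their proofs

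Fix $g$ and $a$ as in Theorem 1(i), and abbreviate the estimator and its target to $\widehat R_n$ and $R_n$. Put

$$\alpha=a\gamma,\qquad I=\int s^{-\alpha}\,dg(s),\qquad d\mu(s)=I^{-1}s^{-\alpha}\,dg(s).$$

Then $\mu$ is a probability measure and $\int s^{-\eta}\,d\mu<\infty$. We quote two standard facts.

**The second-order inequality.** The function $U^a$ is the tail quantile function of $X^a$. Differentiating $z\mapsto z^a$ at $x^\gamma$ shows that it satisfies $\mathcal C_2(\alpha,\rho,aA)$. Theorem 2.3.9 of de Haan and Ferreira (2006) then provides a function $B\sim aA$ with the following property: for every $\kappa>0$ there is $y_0$ such that, whenever $y,yx\ge y_0$,

$$\left|\frac1{B(y)}\left(\frac{U^a(yx)}{U^a(y)}-x^\alpha\right)-x^\alpha\,\frac{x^\rho-1}\rho\right|\le\kappa\,x^{\alpha+\rho}\max(x^\kappa,x^{-\kappa}).$$

Write $B_n=B(n/k)$, which tends to $0$, and define $h_n$ on $(0,n/k)$ by

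$$U^a\!\left(\frac n{kx}\right)=U^a\!\left(\frac nk\right)x^{-\alpha}\{1+B_nh_n(x)\}. \tag{2}$$

Let $h(x)=(x^{-\rho}-1)/\rho$, read as $-\log x$ if $\rho=0$. Replacing $x$ by $1/x$ in the inequality shows that, for any $\kappa,K>0$ and all large $n$,

$$\forall x\in(0,K],\qquad |h_n(x)-h(x)|\le\kappa\,x^{-\rho}\max(x^\kappa,x^{-\kappa}). \tag{3}$$

In particular, $h_n\to h$ uniformly on compact subsets of $(0,\infty)$. Taking $\kappa=\eta$ shows also that, for large $n$, $|h_n(x)|$ is at most a constant multiple of $x^{-\eta}$ on $(0,K]$.

**The exponential representation.** Let $E_1,E_2,\dots$ be independent standard exponential variables and $S_j=E_1+\dots+E_j$. The vector $(S_j/S_{n+1})_{1\le j\le n}$ is distributed as the order statistics of $n$ independent uniform variables on $(0,1)$ (Breiman, 1968, Chapter 13). Theorem 1 concerns only the law of the estimators for each $n$. In proving it, we may therefore take

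$$X_{n+1-j,n}=U(S_{n+1}/S_j),\qquad 1\le j\le n.$$

By the strong law, $S_j/j\to1$ almost surely. Hence there is a random variable $c\in(0,1]$ such that, almost surely,

$$\forall j\ge1,\qquad c\le S_j/j\le 1/c. \tag{4}$$

The order statistic used by $\widehat R_n$ at the point $s$ has rank $m(s)=\lfloor n(1-\psi_n(s))\rfloor+1$ from the top. By (1),

$$ks<m(s)\le ks+r+1. \tag{5}$$

Finally, set

$$\theta_n=\frac n{S_{n+1}},\qquad Z_n(s)=\frac{S_{m(s)}}{ks},\qquad J_n=\int Z_n^{-\alpha}\,d\mu.$$

The first lemma reduces the problem to the study of $J_n$.

**Lemma 1.** *Under the assumptions of Theorem 1(i), almost surely, $J_n\to1$ and*

$$\frac{\widehat R_n}{R_n}-1=(1+\mathrm o(1))\,(\theta_n^{-\alpha}J_n-1)+\mathrm o(B_n).$$

**Proof of Lemma 1.** Let $x_n(s)=\theta_n sZ_n(s)$, so that $S_{n+1}/S_{m(s)}=n/(kx_n(s))$. Applying (2) at $x_n(s)$ and at $s$, and integrating, gives

$$\frac{\widehat R_n}{I\,U^a(n/k)}=\theta_n^{-\alpha}J_n+B_n\theta_n^{-\alpha}\int Z_n^{-\alpha}\,h_n(x_n)\,d\mu,\qquad \frac{R_n}{I\,U^a(n/k)}=1+B_n\int h_n\,d\mu.$$

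Fix a sample path along which $S_j/j\to1$. By (5) and $r/k\to0$, we have $m(s)\sim ks\to\infty$ for each $s\in(0,1]$. Hence $Z_n(s)\to1$, and since $\theta_n\to1$, also $x_n(s)\to s$. By (4) and (5), for $n$ large and all $s\in(0,1]$,

$$Z_n(s)\ge c\qquad\text{and}\qquad cs/2\le x_n(s)\le 2/c.$$

It follows from (3) that $Z_n^{-\alpha}h_n(x_n)$ and $h_n$ both converge pointwise to $h$, and that both are dominated by a multiple of $s^{-\eta}$. Moreover $Z_n^{-\alpha}\le c^{-\alpha}$. By dominated convergence, $J_n\to1$ and the two coefficients of $B_n$ above have the same finite limit $\int h\,d\mu$. Subtract the second identity from the first, and divide by the second. ∎

The second lemma is the inequality that linearises $J_n$.

**Lemma 2.** *Let $\alpha>0$, $c\in(0,1]$ and $p\in[1/2,1]$. There is a constant $C(c)$, depending only on $c$ and $\alpha$, such that for all $z\ge y\ge c$,*

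$$|z^{-\alpha}-1+\alpha(y-1)|\le C(c)\,\{z-y+(y-1)^2\}^p.$$

**Proof of Lemma 2.** Put $\Delta=z-y+(y-1)^2$. The left-hand side is at most

$$|z^{-\alpha}-y^{-\alpha}|+|y^{-\alpha}-1+\alpha(y-1)|.$$

The first two derivatives of $x\mapsto x^{-\alpha}$ are bounded on $[c,\infty)$, so this is at most a constant times $\Delta$. That settles the case $\Delta\le1$. If $\Delta>1$, the left-hand side is at most $c^{-\alpha}+\alpha\sqrt\Delta\le(c^{-\alpha}+\alpha)\Delta^p$. ∎

## Appendix B: Proofs of the main results

**Proof of Theorem 1.** Statement (i) is immediate from Lemma 1, because $\theta_n\to1$, $J_n\to1$ and $B_n\to0$.

For (ii), put $p=1/2+\varepsilon$. We first consider one pair $(g,a)=(g_j,a_j)$, for which $\int s^{-p}\,d\mu<\infty$ by assumption. The bias condition gives $\sqrt k\,B_n=\mathrm O(1)$. Also $\theta_n^{-\alpha}-1=\mathrm O_{\mathbb P}(n^{-1/2})=\mathrm o_{\mathbb P}(k^{-1/2})$. Lemma 1 thus yields

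$$\sqrt k\left(\frac{\widehat R_n}{R_n}-1\right)=(1+\mathrm o_{\mathbb P}(1))\sqrt k\,(J_n-1)+\mathrm o_{\mathbb P}(1). \tag{6}$$

*Linearisation.* Let $N(s)=\lceil ks\rceil$, and let $Y_n(s)=S_{N(s)}/N(s)$ be the mean of the first $N(s)$ exponential variables. Since $m(s)\ge N(s)\ge ks$, we have $Z_n\ge Y_n\ge c$. With $\Delta_n=Z_n-Y_n+(Y_n-1)^2$, Lemma 2 gives

$$\sqrt k\left|J_n-1+\alpha\int(Y_n-1)\,d\mu\right|\le C(c)\,\sqrt k\int\Delta_n^p\,d\mu. \tag{7}$$

By (5),

$$\mathbb E\Delta_n(s)=\frac{m(s)}{ks}-1+\frac1{N(s)}\le\frac{r+2}{ks}.$$

Jensen's inequality and the bound $(r+2)^p\le r^p+2$ then show that

$$\mathbb E\left[\sqrt k\int\Delta_n^p\,d\mu\right]\le\left\{\sqrt r\,(r/k)^\varepsilon+2k^{-\varepsilon}\right\}\int s^{-p}\,d\mu\to0. \tag{8}$$

The random variable $C(c)$ is almost surely finite and does not depend on $n$. By Markov's inequality, the right-hand side of (7) therefore tends to $0$ in probability.

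*Gaussian limit.* Let $\mu_j$ be the measure attached to $(g_j,a_j)$. In view of (6) and (7), it remains to find the joint limit of the variables $-a_j\gamma L_{n,j}$, where

$$L_{n,j}=\sqrt k\int(Y_n-1)\,d\mu_j=\sum_{l=1}^{\lceil k\rceil}w_{l,j}(E_l-1),\qquad w_{l,j}=\sqrt k\int\frac{\mathbb I\{l\le N(s)\}}{N(s)}\,d\mu_j(s).$$

Since $1/N(s)\le N(s)^{-p}\le(ks)^{-p}$, the weights are uniformly small:

$$0\le w_{l,j}\le k^{-\varepsilon}\int s^{-p}\,d\mu_j\to0.$$

The covariances converge as well:

$$\sum_l w_{l,i}w_{l,j}=\iint\frac{k\,d\mu_i(s)\,d\mu_j(t)}{\max(N(s),N(t))}\to\iint\frac{d\mu_i(s)\,d\mu_j(t)}{\max(s,t)}=:\Sigma_{i,j}.$$

This follows by dominated convergence, the integrand being at most $(st)^{-1/2}$.

The vectors $w_l=(w_{l,j})_{1\le j\le d}$ thus satisfy $\sum_l\|w_l\|^3\le\max_l\|w_l\|\sum_l\|w_l\|^2\to0$. Lyapunov's theorem gives $(L_{n,j})_{1\le j\le d}\xrightarrow{d}\mathcal N(0,\Sigma)$. Finally, $1/\max(s,t)=\min(s,t)/(st)$, so that $a_ia_j\gamma^2\Sigma_{i,j}=V_{i,j}$. ∎

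**Proof of Theorem 2.** Consider one pair $(g,a)$ and write $\widetilde R_n$ for the corrected estimator. By (1), the function $\varphi_n=(1-\psi_n)/(1-\beta_n)$ satisfies $s\le\varphi_n(s)\le s+r/k$. For $b>0$ and $p\in(0,1]$, the mean value theorem gives

$$0\le1-\left(\frac{\varphi_n(s)}s\right)^{-b}\le\min\left(1,\frac{br}{ks}\right)\le\left(\frac{br}{ks}\right)^p.$$

Take $b=a\widehat\gamma_n$, integrate against $s^{-b}\,dg(s)$, and divide by $\int s^{-b}\,dg\ge1$. Provided $b>0$ and the last integral below is finite, we obtain

$$0\le1-\frac{\widehat R_n}{\widetilde R_n}\le\left(\frac{br}k\right)^p\int s^{-b-p}\,dg(s).$$

Choose $p=\min(1,\eta/2)$ in case (i) and $p=1/2+\varepsilon$ in case (ii). With probability tending to 1, we have $b>0$, and $b+p$ is less than $a\gamma+\eta$ in case (i) and less than $a\gamma+1/2+\eta$ in case (ii). Hence

$$1-\widehat R_n/\widetilde R_n=\mathrm O_{\mathbb P}((r/k)^p).$$

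This tends to $0$. In case (ii) it is even $\mathrm o_{\mathbb P}(k^{-1/2})$, because $\sqrt k\,(r/k)^p=\sqrt r\,(r/k)^\varepsilon\to0$. The last assertion follows from Theorem 1 and Slutsky's lemma. ∎

**Proof of Theorem 3.** Consider again one pair $(g,a)$. Since $\rho<0$, inequality (3) with $\kappa=-\rho$ shows that $h_n$ is bounded on $(0,1]$, uniformly in large $n$. Integrating (2) at $x=s$ and at $x=s/D_n$ gives

$$\frac{D_n^\alpha R_n}{R_{g,\delta_n}(X^a)}=\frac{1+B_n\int h_n(s)\,d\mu(s)}{1+B_n\int h_n(s/D_n)\,d\mu(s)}=1+\mathrm O(k^{-1/2}).$$

Theorem 2 gives $\widetilde R_n/R_n=1+\mathrm O_{\mathbb P}(k^{-1/2})$. Consequently

$$\frac{\widetilde R^W_{g,\delta_n}(X^a;\psi_n)}{R_{g,\delta_n}(X^a)}=D_n^{a(\widehat\gamma_n-\gamma)}\cdot\frac{\widetilde R_n}{R_n}\cdot\frac{D_n^\alpha R_n}{R_{g,\delta_n}(X^a)}=e^{a(\widehat\gamma_n-\gamma)\log D_n}\{1+\mathrm O_{\mathbb P}(k^{-1/2})\}.$$

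The exponent tends to $0$ in probability and $\log D_n\to\infty$. Subtracting 1 and multiplying by $\sqrt k/\log D_n$ therefore leaves $a\sqrt k(\widehat\gamma_n-\gamma)+\mathrm o_{\mathbb P}(1)$. This holds for every pair $(g_j,a_j)$, which proves the joint convergence. ∎
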